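# A second law of entanglement manipulation under almost positive non-entangling maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lami and Regula proved that entanglement is irreversible under positive maps that create no entanglement, and that it remains so when sub-exponential amounts of negativity may be created. We show that their other hypothesis, positivity, has no such slack. In finite dimension, all entangled states are reversibly interconvertible by linear maps that preserve separability exactly and whose diamond distance from the set of quantum channels tends to zero. The conversion rates are ratios of a single function, the *signed entanglement cost*, which can exceed the regularised relative entropy of entanglement by an unbounded amount. The error vanishes exponentially below the optimal rate, and an exponential strong converse holds above it. The threshold is sharp: if outputs on $n$ copies may have negative weight $2^{\gamma n}$, then the theory is reversible for $\gamma=0$ and for no other $\gamma$.

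---

In thermodynamics one number, the entropy, decides which equilibrium states can be reached from which [1]. Pure bipartite entanglement behaves in the same way [2]. For mixed states, the answer depends on the transformations that are allowed.

Brandão and Plenio [3] let channels create a vanishing amount of entanglement, as measured by the generalised robustness. By the generalised quantum Stein's lemma [4, 5] their theory is reversible, and its entropy is the regularised relative entropy of entanglement $E_r^\infty$. Lami and Regula [6] showed that reversibility fails if no entanglement may be created. The resulting loss can be about $\frac12\log d$ ebits in local dimension $d$ [7]. Irreversibility also survives any fixed error below one [8, 9], as well as probabilistic protocols [10].

The theorem of Ref. [6] concerns linear trace-preserving maps with two properties: they send separable states to separable states, and they are positive. Its authors established that the first property can be relaxed considerably. They also stressed that the second is weaker than complete positivity, so that their result covers processes beyond quantum mechanics. How much further can it be weakened?

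Here we show that a vanishing violation of positivity restores reversibility for all finite-dimensional states, while separable inputs still give exactly separable outputs. Irreversibility survives if the violation must decay at a fixed exponential rate.

The closest earlier result is due to Wang, Chen, Zhang and Zhu [11]. They abandoned positivity altogether and proved that zero-error conversion under 'PPT quasi-operations' is reversible and governed by the logarithmic negativity. Their maps may create entangled states with positive partial transpose (PPT), and need not be close to any channel. For vanishing error they showed only that the cost is at most the distillable entanglement. They asked how reversibility depends on positivity, and we answer this question for separability-preserving and PPT-preserving maps.

## Entanglement manipulation with almost positive maps

All systems are finite dimensional and logarithms are to base two. We write $\Phi_d$ for the maximally entangled state of Schmidt rank $d$, and $\mathcal S$ for the cone of separable operators.

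A *map* is always linear, Hermiticity preserving and trace preserving. It is *non-entangling* if $\Lambda(\mathcal S)\subseteq\mathcal S$. Its failure to be positive is measured by the largest negative weight of an output,

$$\nu(\Lambda)=\max_{\xi\text{ state}}\tfrac12\big(\|\Lambda(\xi)\|_1-1\big).$$

Fix tolerances $\delta_n\ge0$ and allow all non-entangling maps with $\nu(\Lambda_n)\le\delta_n$. The distillable entanglement $E_d^{(\delta_n)}(\rho)$ is the supremum of the rates $R\geq0$ for which such maps achieve $\rho^{\otimes n}\to\Phi_2^{\otimes\lceil Rn\rceil}$ with vanishing trace-norm error. The cost $E_c^{(\delta_n)}(\rho)$ is the infimum of the rates for which they achieve $\Phi_2^{\otimes\lfloor Rn\rfloor}\to\rho^{\otimes n}$.

For $\delta_n=0$ we drop the superscript and recover the setting of Ref. [6]. There it was shown that

$$E_d(\omega_3)=\log\tfrac32<1=E_c(\omega_3),\qquad \omega_3=\tfrac12\Big(\sum_{i=1}^3|ii\rangle\langle ii|-\Phi_3\Big).\tag{1}$$

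## Reversibility of entanglement manipulation

For a Hermitian operator $Y$, let

$$\|Y\|_{\mathcal S}=\min\{\operatorname{Tr}(\sigma_++\sigma_-):\ Y=\sigma_+-\sigma_-,\ \sigma_\pm\in\mathcal S\}.$$

On states, this is one plus twice the standard robustness [12]. We define the **signed entanglement cost** by

$$E_\pm(\rho)=\inf\Big\{\liminf_{n\to\infty}\tfrac1n\log\|Y_n\|_{\mathcal S}:\ Y_n=Y_n^\dagger,\ \|Y_n-\rho^{\otimes n}\|_1\to0\Big\}.\tag{2}$$

The operators $Y_n$ need not be positive.

**Theorem 1.** *Let $\rho,\omega$ be finite-dimensional bipartite states, and let $k_n,m_n$ be integers with $k_n/n\to x>0$ and $m_n/n\to y>0$.*

*(a) If $xE_\pm(\rho)>yE_\pm(\omega)$, there are $c>0$, non-entangling maps $\Lambda_n$ and quantum channels $\mathcal N_n$ such that, for all large $n$,*

$$\big\|\Lambda_n(\rho^{\otimes k_n})-\omega^{\otimes m_n}\big\|_1\le2^{-cn},\qquad 2\nu(\Lambda_n)\le\|\Lambda_n-\mathcal N_n\|_\diamond\le2^{-cn}.$$

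*(b) If $xE_\pm(\rho)<yE_\pm(\omega)$, there is $c>0$ such that any non-entangling maps with $\nu(\Lambda_n)\le2^{o(n)}$ satisfy, for all large $n$,*

$$\tfrac12\big\|\Lambda_n(\rho^{\otimes k_n})-\omega^{\otimes m_n}\big\|_1\ge1-2^{-cn}.$$

*In particular, if $\frac1n\log\delta_n\to0$, then $E_d^{(\delta_n)}(\rho)=E_c^{(\delta_n)}(\rho)=E_\pm(\rho)$ for every $\rho$.*

The new entropy obeys

$$\max\{E_r^\infty(\rho),E_N^\tau(\rho)\}\le E_\pm(\rho)\le E_c(\rho),\tag{3}$$

where $E_N^\tau$ is the tempered logarithmic negativity of Ref. [6]. It is therefore strictly positive on entangled states [13], and it equals the entropy of entanglement on pure states.

For $\omega_3$, Eq. (3) gives $E_\pm=1$. The gap in (1) thus closes because the whole ebit spent on each copy can be recovered. For the flower states of local dimension $2k$, Sen and Lami [7] found $E_d=E_r^\infty=1$ and $E_N^\tau=E_c=\log(1+\sqrt k)$. A vanishing violation of positivity raises their yield from one ebit to $\log(1+\sqrt k)$ ebits.

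## Why relax positivity?

Lami and Regula objected that approximately non-entangling operations require a choice of entanglement measure, and that reversibility hinges on this choice. Frameworks with an entanglement battery [14] also start from a chosen measure. No entanglement measure enters the definition of our operations.

Theorem 1 is also insensitive to how the violation of positivity is counted. Part (a) holds for the diamond distance from channels, while part (b) needs only a bound on the smaller quantity $\nu$. Tolerances as different as $2^{-\sqrt n}$ and $2^{\sqrt n}$ give the same rates.

The maps $\Lambda_n$ are in general not physical, but the theorem has a consequence for genuine channels. Let $\mathfrak C$ consist of all sequences of channels whose diamond distance from the set of non-entangling maps tends to zero. By Theorem 1, $\mathfrak C$ is reversible with entropy $E_\pm$. Channels in $\mathfrak C$ can create exponentially large negativity, as Ref. [6] requires. That entanglement is removed exactly by a correction of vanishing diamond norm.

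## Reversibility occurs at a single exponent

Write $E_d^\gamma$ and $E_c^\gamma$ for the rates with $\delta_n=2^{\gamma n}$. Theorem 1 gives reversibility at $\gamma=0$.

**Theorem 2.** *The theory is not reversible for any $\gamma\ne0$.*

*(a) If $\gamma<0$, then*

$$E_d^\gamma(\omega_3)\le\log\max\{3-2^{-\gamma},\tfrac32\}<1=E_c^\gamma(\omega_3).$$

*Moreover, $E_d^\gamma(\omega_3)=\log\frac32$ if and only if $\gamma\le-\log\frac32$.*

*(b) If $\gamma>0$, then $E_d^\gamma(\psi)>E_c^\gamma(\psi)$ for every pure state $\psi$ whose non-zero Schmidt coefficients are not all equal.*

The irreversibility theorem of Ref. [6] therefore extends to every negative exponent, and no further. This is consistent with Theorem 1(a), where $c$ may tend to zero as the rate approaches its optimum.

## Discussion

The entropy of a reversible theory of entanglement is usually expected to be $E_r^\infty$ [6, 15]. The argument uses data processing for the relative entropy, which relies on positivity. Our results show that its conclusion can fail under exponentially small perturbations of the maps.

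It also follows that the non-entangling channels have no least reversible enlargement. Both $\mathfrak C$ and the class of Brandão and Plenio contain them and are reversible, but they value $\omega_3$ at $1$ and $\log\frac32$ ebits respectively. In any class contained in both, $\omega_3$ costs at least $1$ and yields at most $\log\frac32$.

Several questions remain open. We do not know whether $E_\pm=E_c$ for all states, we have no single-letter formula for $E_\pm$, and our proof does not cover infinite dimension.

## Methods

### The main idea: suppressing the sign of a tempered witness

Distilling $m$ ebits requires an operator that has expectation close to one on the input and at most about $2^{-m}$ in modulus on separable states. The resulting map is close to a channel when this operator is close to a *test*, meaning an operator $0\le T\le\mathbb 1$.

Let $Q=2\omega_3$, which is a projector. The witness of Ref. [6] is $X_3=2Q-\Phi_3$, and its partial transpose satisfies $\|X_3^\Gamma\|_\infty=1$. Hence $(X_3/2)^{\otimes n}$ has the expectations needed for rate one. It is far from a test, however, because it has eigenvalues $(-\frac12)^j$.

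Take a polynomial $f$ of degree at most $\beta n$ with $f(0)=1$ and with exponentially small values at $1,\dots,n$ (Lemma S6). With $N=\sum_i(\mathbb 1-Q)_i$, put

$$W=(X_3/2)^{\otimes n}f(N)=\sum_{|I|\le\beta n}f_{|I|}\,(-\Phi_3/2)^{\otimes I}\otimes(X_3/2)^{\otimes I^c},\qquad|f_j|\le2^j.$$

The first expression shows that $W$ is exponentially close to the test $Q^{\otimes n}$. The second gives $\|W^\Gamma\|_\infty\le2^{-n(1-h(\beta))}$, where $h$ is the binary entropy. As $\beta$ is arbitrarily small, every rate below one is achievable.

### Sketch of the proof of Theorem 1

A general state need not have an optimal witness of tensor-power form. Duality supplies only a bounded operator $X$ with $\operatorname{Tr}X\rho^{\otimes n}=1$ and small expectations on separable states.

We multiply $X$ on both sides by sums of operators that each act on a small fraction of the purified copies. This approximates $|\varphi\rangle\langle\varphi'|^{\otimes n}$ whenever $\varphi$ and $\varphi'$ are near a common purification of $\rho$. We then remove the purifying systems, and assemble a tomographic test for $\rho$ from the resulting pieces.

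Several tools are borrowed. The polynomial is the classical small-error approximation of the AND function [16]. It was recently applied to product projectors by Beigi and Tomamichel [17] and by Gao, Ji and Liu [18]. The truncation in Lemma S3 has a counterpart in Ref. [19]. The random purification channel is due to Tang, Wright and Zhandry [20], and we use the construction of Ref. [21]. The norm formalism follows Refs. [6, 22], and the test-and-prepare form of the maps follows Ref. [3].

---

# Supplementary Information

## I. General definitions

From now on $\mathcal K$ is either $\mathcal S$ or the cone of positive operators with positive partial transpose. All definitions are read with $\mathcal K$ in place of $\mathcal S$, and **we prove Theorems 1 and 2 for both cones**. Both are closed and convex, and both are stable under tensor products and permutations of copies.

For any operator $X$, put

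$$\|X\|_{\mathcal K}^\circ=\max\{|\operatorname{Tr}X\sigma|:\sigma\in\mathcal K,\ \operatorname{Tr}\sigma=1\}.$$

This norm is invariant under $X\mapsto X^\dagger$, and on Hermitian operators it is dual to $\|\cdot\|_{\mathcal K}$. The definitions give

$$\|Y\|_1\le\|Y\|_{\mathcal K},\qquad\|Y\otimes Y'\|_{\mathcal K}\le\|Y\|_{\mathcal K}\|Y'\|_{\mathcal K},\qquad\|X\|_{\mathcal K}^\circ\le\|X^\Gamma\|_\infty .$$

For Hermitian $Y$ and any $\mathcal K$-preserving map, positive or not,

$$\|\Lambda(Y)\|_{\mathcal K}\le\|Y\|_{\mathcal K},\qquad\|\Lambda(Y)\|_1\le(1+2\nu(\Lambda))\|Y\|_1.\tag{S1}$$

We also use the standard bounds $\|\Phi_d\|_{\mathcal K}\le2d-1$ [12] and $\|\Phi_d\|^\circ_{\mathcal K}\le1/d$.

**Lemma S1.** *Let $F,F'$ be bipartite systems, where $F$ has total dimension $d_F$ and product basis $\{|a\rangle\}$.*

*(a) Each $|a\rangle\langle b|$ equals $\sum_j\lambda_j\pi_j$ with pure product states $\pi_j$ and $\sum_j|\lambda_j|\le4$.*

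*(b) $\|Y\|_{\mathcal K}\le4d_F^2\|Y\|_1$ for Hermitian $Y$ on $F$.*

*(c) If $X=\sum_{a,b}|a\rangle\langle b|\otimes X_{ab}$ acts on $FF'$, then $\|X_{ab}\|^\circ_{\mathcal K}\le4\|X\|^\circ_{\mathcal K}$.*

*(d) $\|M\otimes X'\|^\circ_{\mathcal K}\le4d_F^2\|M\|_\infty\|X'\|^\circ_{\mathcal K}$ for $M$ on $F$ and $X'$ on $F'$.*

*Proof.* For orthonormal $u,v$, let $e_k=(u+\mathrm i^kv)/\sqrt2$. Then $|u\rangle\langle v|=\frac12\sum_{k=0}^3\mathrm i^k|e_k\rangle\langle e_k|$. Applying this to each party proves (a). For (b), expand $Y$ in matrix units, use (a), and take the real parts of the coefficients.

For (c), write $\operatorname{Tr}X_{ab}\sigma=\operatorname{Tr}X(|b\rangle\langle a|\otimes\sigma)$ and note that $\pi_j\otimes\sigma\in\mathcal K$. For (d), expand $M$ using (a). If $\sigma\in\mathcal K$ is a state on $FF'$, then $\operatorname{Tr}_F[(\pi_j\otimes\mathbb 1)\sigma]$ lies in $\mathcal K$ and has trace at most one. ∎

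Below, $\rho$ acts on a bipartite space $\mathcal H$ of total dimension $D$.

## II. The signed entanglement cost

Recall from Ref. [6] that

$$E_N^\tau(\rho)=\log\max\{\operatorname{Tr}X\rho:\ X=X^\dagger,\ \|X^\Gamma\|_\infty\le1,\ \|X\|_\infty=\operatorname{Tr}X\rho\}.$$

**Proposition S2.** *Eq. (3) holds. In particular, $E_\pm(\Phi_2)=E_\pm(\omega_3)=1$.*

*Proof.* By (S1), the outputs $Y_n$ of a dilution protocol of rate $R$ satisfy $\|Y_n\|_{\mathcal K}\le2^{Rn+1}$. Hence $E_\pm\le E_c$.

Now let $Y_n$ be any sequence admissible in (2). If $X$ is feasible for $E_N^\tau(\rho)$, then

$$\|Y_n\|_{\mathcal K}\ge\operatorname{Tr}X^{\otimes n}Y_n\ge(\operatorname{Tr}X\rho)^n\big(1-\|Y_n-\rho^{\otimes n}\|_1\big).$$

This gives $E_\pm\ge E_N^\tau$.

The generalised quantum Stein's lemma [4, 5] states that for $R<E_r^\infty(\rho)$ there are tests with $\operatorname{Tr}T_n\rho^{\otimes n}\to1$ and $\|T_n\|^\circ_{\mathcal K}\le2^{-nR}$ for large $n$. Then $\|Y_n\|_{\mathcal K}\ge2^{nR}\operatorname{Tr}T_nY_n=2^{nR}(1-o(1))$, so $E_\pm\ge E_r^\infty$.

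The two values follow from the witnesses $2\Phi_2$ and $X_3$, together with $E_c(\Phi_2)\le1$ and (1). ∎

The next two lemmas describe rates above and below $E_\pm$.

**Lemma S3.** *If $R>E_\pm(\rho)$, there are $c>0$ and Hermitian $Y_n$ such that, for all large $n$,*

$$\operatorname{Tr}Y_n=1,\qquad\|Y_n-\rho^{\otimes n}\|_1\le2^{-cn},\qquad\|Y_n\|_{\mathcal K}\le2^{nR}.$$

*Proof.* Choose $R'\in(E_\pm(\rho),R)$ and $\varepsilon\in(0,\frac15)$ with $10\varepsilon\log D<(R-R')/2$. By (2), for some $\ell>2/(R-R')$ we can write $\rho^{\otimes\ell}=Y+\Delta$ with $\|Y\|_{\mathcal K}\le2^{\ell R'}$ and $\|\Delta\|_1\le\varepsilon$. Lemma S1(b) gives $\|\Delta\|_{\mathcal K}\le D^{2\ell}$.

Expand $(Y+\Delta)^{\otimes k}$ into $2^k$ terms, and let $Z_k$ be the sum of those with at most $5\varepsilon k$ factors $\Delta$. Then

$$\tfrac1{k\ell}\log\|Z_k\|_{\mathcal K}\le\tfrac1\ell+R'+10\varepsilon\log D<R,$$

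and

$$\|Z_k-\rho^{\otimes k\ell}\|_1\le\sum_{j>5\varepsilon k}\binom kj\varepsilon^j(1+\varepsilon)^{k-j}\le2^{-5\varepsilon k}(1+3\varepsilon)^k\le2^{-\varepsilon k/2}.$$

For $n=k\ell+r$ with $0\le r<\ell$, take $Y_n=Z_k\otimes\rho^{\otimes r}/\operatorname{Tr}Z_k$. ∎

**Lemma S4.** *If $R<E_\pm(\rho)$, there are $b<\infty$ and Hermitian $X_n$ such that, for all large $n$,*

$$\operatorname{Tr}X_n\rho^{\otimes n}=1,\qquad\|X_n\|_\infty\le b,\qquad\|X_n\|^\circ_{\mathcal K}\le2^{-nR}.$$

*Proof.* Consider the compact convex sets of Hermitian operators

$$C_n(\varepsilon)=\{Y+\Delta:\|Y\|_{\mathcal K}\le2^{nR},\ \|\Delta\|_1\le\varepsilon\}.$$

There is $\varepsilon>0$ such that $\rho^{\otimes n}\notin C_n(\varepsilon)$ for all large $n$. Otherwise we could find $n_1<n_2<\cdots$ with $\rho^{\otimes n_j}\in C_{n_j}(1/j)$. Taking $Y_n=\rho^{\otimes n}$ at all other $n$ would then give $E_\pm(\rho)\le R$.

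A separating hyperplane yields a Hermitian $X_n$ with

$$\operatorname{Tr}X_n\rho^{\otimes n}>2^{nR}\|X_n\|^\circ_{\mathcal K}+\varepsilon\|X_n\|_\infty.$$

Normalise the left-hand side to one and put $b=1/\varepsilon$. ∎

## III. A Stein's lemma for almost positive tests

The main step is to replace the witness of Lemma S4 by one that is almost a test, with no loss of rate.

**Theorem S5.** *If $R<E_\pm(\rho)$, there are $c>0$, tests $T_n$ and Hermitian operators $W_n$ such that, for all large $n$,*

$$\operatorname{Tr}T_n\rho^{\otimes n}\ge1-2^{-cn},\qquad\|W_n-T_n\|_\infty\le2^{-cn},\qquad\|W_n\|^\circ_{\mathcal K}\le2^{-nR}.$$

We need four lemmas.

**Lemma S6** (cf. [16]). *For $\beta\in(0,\frac12)$ there is $a_0>0$ such that, for all large $n$, some real polynomial $f$ of degree at most $\beta n$ has $f(0)=1$ and $|f(t)|\le2^{-a_0n}$ for $t=1,\dots,n$. For commuting projectors $Q_1,\dots,Q_n$,*

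$$f\Big(\sum_iQ_i\Big)=\sum_{|I|\le\beta n}f_{|I|}\prod_{i\in I}Q_i,\qquad|f_j|\le2^j.$$

*Proof.* Choose $\alpha\in(0,\beta/2)$ so small that $h(\alpha)\le a_0:=\beta\sqrt\alpha/2$. Put $\ell=\lfloor\alpha n\rfloor$ and $m=\lfloor\beta n/2\rfloor$. With $\mathsf T_m$ the Chebyshev polynomial, let

$$f(t)=\prod_{i=1}^{\ell}\Big(1-\frac ti\Big)\cdot\frac{\mathsf T_m\big(\frac{1+\alpha-2t/n}{1-\alpha}\big)}{\mathsf T_m\big(\frac{1+\alpha}{1-\alpha}\big)}.$$

This vanishes at $t=1,\dots,\ell$. For integers $\ell<t\le n$, the product has modulus $\binom{t-1}{\ell}\le2^{nh(\alpha)}$, and the numerator has modulus at most one. The denominator is at least

$$\tfrac12\Big(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Big)^m\ge\tfrac12e^{2m\sqrt\alpha}\ge2^{2a_0n}$$

for large $n$. This proves the first claim.

Newton's formula reads $f(t)=\sum_{j\le\beta n}f_j\binom tj$, with $f_j=\sum_i(-1)^{j-i}\binom jif(i)$. Hence $|f_j|\le2^j$. Finally, $\binom{\sum_iQ_i}{j}=\sum_{|I|=j}\prod_{i\in I}Q_i$. ∎

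**Lemma S7.** *For $\beta\in(0,\frac12)$ there are $a>0$ and $\theta\in(0,1)$ such that the following holds for all large $n$. If $\psi,\varphi$ are unit vectors with $|\langle\psi|\varphi\rangle|>1-\theta$, there is $G=\sum_{|I|\le\beta n}G_I$, with $G_I$ acting only on the copies in $I$, such that*

$$\big\|G-|\varphi\rangle\langle\psi|^{\otimes n}\big\|_\infty\le2^{-an},\qquad\sum_I\|G_I\|_\infty\le2^{n(h(\beta)+2\beta)}.$$

*Proof.* Take $f$ and $a_0$ from Lemma S6. Put $Q=\mathbb 1-|\psi\rangle\langle\psi|$ and $N=\sum_iQ_i$, so that $\|f(N)-|\psi\rangle\langle\psi|^{\otimes n}\|_\infty\le2^{-a_0n}$.

Write $\varphi=\langle\psi|\varphi\rangle(\psi+v)$. Then $v\perp\psi$ and $\|v\|^2=|\langle\psi|\varphi\rangle|^{-2}-1$. The operator $V=\mathbb 1+|v\rangle\langle\psi|$ has inverse $\mathbb 1-|v\rangle\langle\psi|$, and

$$\langle\psi|\varphi\rangle\,V|\psi\rangle\langle\psi|V^{-1}=|\varphi\rangle\langle\psi|.$$

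Choose $\theta$ so small that $\|V\|_\infty\|V^{-1}\|_\infty\le(1+\|v\|)^2\le\min\{2,2^{a_0/2}\}$. Define

$$G=\langle\psi|\varphi\rangle^n\,V^{\otimes n}f(N)(V^{-1})^{\otimes n}=\langle\psi|\varphi\rangle^n\sum_{|I|\le\beta n}f_{|I|}\,(VQV^{-1})^{\otimes I}.$$

The first expression gives the error bound with $a=a_0/2$. The second has at most $2^{nh(\beta)}$ terms, each of norm at most $4^{\beta n}$. ∎

Let $\mathcal H_E$ be a purifying space of dimension $D$. Call a pair of unit vectors $\varphi,\varphi'\in\mathcal H\otimes\mathcal H_E$ *$\theta$-aligned* if some purification $\psi$ of $\rho$ satisfies both $|\langle\psi|\varphi\rangle|>1-\theta$ and $|\langle\psi|\varphi'\rangle|>1-\theta$.

**Lemma S8.** *For every $\theta>0$ there are $c>0$ and permutation-invariant tests $T_n$ on $\mathcal H^{\otimes n}$ such that, for all large $n$, $\operatorname{Tr}T_n\rho^{\otimes n}\ge1-2^{-cn}$ and*

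$$\big|\langle\varphi^{\otimes n}|T_n\otimes\mathbb 1|\varphi'^{\otimes n}\rangle\big|\le2^{-cn}$$

*for every pair that is not $\theta$-aligned.*

*Proof.* Fix a finite informationally complete measurement $\{M_j\}$ on $\mathcal H$ with all $M_j$ invertible. One is obtained by mixing any informationally complete measurement with a uniformly random outcome. Put $p_j=\operatorname{Tr}M_j\rho>0$ and $z_j=|\langle\varphi|M_j\otimes\mathbb 1|\varphi'\rangle|$.

The weighted arithmetic–geometric mean inequality and two applications of Cauchy–Schwarz give

$$g(\varphi,\varphi'):=\prod_j(z_j/p_j)^{p_j}\le\sum_jz_j\le\sum_j\big\|M_j^{1/2}\varphi\big\|\,\big\|M_j^{1/2}\varphi'\big\|\le1.$$

Suppose that $g=1$. Equality in the first step forces $z_j=p_j$ for all $j$. Equality in the second forces $\varphi'\propto\varphi$, because $M_j$ is invertible. By informational completeness $\varphi$ then purifies $\rho$, so the pair is aligned. The non-aligned pairs form a compact set and $g$ is continuous, so $g\le2^{-\kappa}$ on that set for some $\kappa>0$.

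For $s\in(0,1)$, let $T_n=\sum M_{j_1}\otimes\cdots\otimes M_{j_n}$, summed over the strings in which every $j$ occurs $n_j\ge(1-s)p_jn$ times. By Hoeffding's inequality, $1-\operatorname{Tr}T_n\rho^{\otimes n}$ is exponentially small.

For each such string, the numbers $n_j-(1-s)p_jn$ are non-negative and sum to $sn$. Since $z_j\le1$,

$$\prod_j(z_j/p_j)^{n_j}\le g^{(1-s)n}\,p_{\min}^{-sn}.$$

Multiply by $\prod_jp_j^{n_j}$ and sum over the strings. For a non-aligned pair, the matrix element is then at most $2^{-\kappa(1-s)n}p_{\min}^{-sn}$ in modulus. This is exponentially small once $s$ is small enough. ∎

The last lemma removes the purifying systems while keeping control of $\|\cdot\|^\circ_{\mathcal K}$.

**Lemma S9.** *There are linear transformations $\Theta_n$ from operators on $(\mathcal H\otimes\mathcal H_E)^{\otimes n}$ to operators on $\mathcal H^{\otimes n}$ with the following properties.*

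*(a) $\|\Theta_n(Z)\|_\infty\le\|Z\|_\infty$.*

*(b) $\Theta_n\big(\Pi(T\otimes\mathbb 1)\Pi\big)=T$ for permutation-invariant $T$, where $\Pi$ projects onto the symmetric subspace.*

*(c) If $L,L'$ act only on the purified copies in a set $J$, then*

$$\big\|\Theta_n\big(L(X\otimes\mathbb 1)L'\big)\big\|^\circ_{\mathcal K}\le16D^{4|J|}\|L\|_\infty\|L'\|_\infty\|X\|^\circ_{\mathcal K}.$$

*Proof.* We first recall the random purification channel [20, 21]. Let $|\iota\rangle=\sum_a|a\rangle|a\rangle_E$ and $\Sigma=\int(U_E|\iota\rangle\langle\iota|U_E^\dagger)^{\otimes n}dU$, with $dU$ the Haar measure. Since $\operatorname{Tr}_{E^n}\Sigma=\mathbb 1$, the formula $\mathcal P_n(A)=\sqrt\Sigma(A\otimes\mathbb 1)\sqrt\Sigma$ defines a channel.

By Haar invariance, $\Sigma$ commutes with $V^{\otimes n}\otimes\mathbb 1$ for all unitaries $V$. It therefore commutes with $A\otimes\mathbb 1$ for all permutation-invariant $A$. For a state $\xi$ with purification $|\psi_\xi\rangle=(\sqrt\xi\otimes\mathbb 1)|\iota\rangle$, it follows that

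$$\mathcal P_n(\xi^{\otimes n})=\int\big(U_E|\psi_\xi\rangle\langle\psi_\xi|U_E^\dagger\big)^{\otimes n}dU.$$

Let $\Theta_n$ be $\mathcal P_n^\dagger$ followed by averaging over permutations. It is unital and completely positive, which gives (a). Tensor powers of states span the permutation-invariant operators. Thus $\Theta_n(Z)$ is the unique permutation-invariant operator with

$$\operatorname{Tr}\Theta_n(Z)\xi^{\otimes n}=\int\operatorname{Tr}Z\big(U_E|\psi_\xi\rangle\langle\psi_\xi|U_E^\dagger\big)^{\otimes n}dU\quad\text{for all states }\xi.\tag{S2}$$

This proves (b).

For (c), write $X=\sum_{a,b}|a\rangle\langle b|_J\otimes X_{ab}$ and put $Z_{ab}=L(|a\rangle\langle b|\otimes\mathbb 1)L'$, an operator on the purified copies in $J$. Insert $Z=L(X\otimes\mathbb 1)L'$ in (S2). The copies outside $J$ contribute $\operatorname{Tr}X_{ab}\xi^{\otimes(n-|J|)}$, which does not depend on $U$. By uniqueness, $\Theta_n(Z)$ is the permutation average of

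$$\sum_{a,b}\Theta_{|J|}(Z_{ab})\otimes X_{ab}.$$

There are $D^{2|J|}$ terms. By (a) and Lemma S1(c, d), each has $\|\cdot\|^\circ_{\mathcal K}$ at most $16D^{2|J|}\|L\|_\infty\|L'\|_\infty\|X\|^\circ_{\mathcal K}$. Averaging over permutations does not increase this norm. ∎

*Proof of Theorem S5.* Choose $R'\in(R,E_\pm(\rho))$, and take $X_n$ and $b$ from Lemma S4 at rate $R'$. Choose $\beta\in(0,\frac12)$ so small that

$$R'':=R'-2h(\beta)-4\beta-8\beta\log D>R.$$

Take $a,\theta$ from Lemma S7, and then take $T_n$ from Lemma S8, with exponent $c_0$.

Let $\varphi,\varphi'$ be $\theta$-aligned through a purification $\psi$. Lemma S7 provides approximations $G$ and $G'$ of $|\varphi\rangle\langle\psi|^{\otimes n}$ and $|\varphi'\rangle\langle\psi|^{\otimes n}$. Since $\langle\psi^{\otimes n}|X_n\otimes\mathbb 1|\psi^{\otimes n}\rangle=1$,

$$\big\|G(X_n\otimes\mathbb 1)G'^\dagger-|\varphi\rangle\langle\varphi'|^{\otimes n}\big\|_\infty\le3b\,2^{-an}.\tag{S3}$$

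Apply Lemma S9(c) to each term $G_I(X_n\otimes\mathbb 1)G_{I'}'^\dagger$, with $J=I\cup I'$ of size at most $2\beta n$. Summing the bounds gives

$$\big\|\Theta_n\big(G(X_n\otimes\mathbb 1)G'^\dagger\big)\big\|^\circ_{\mathcal K}\le16\cdot2^{-nR''}.\tag{S4}$$

Next, $\Pi=d_n\int|\varphi\rangle\langle\varphi|^{\otimes n}d\varphi$, where $d\varphi$ is the uniform probability measure and $d_n=\operatorname{Tr}\Pi\le(n+1)^{D^2}$. Lemma S9(b) therefore gives

$$T_n=d_n^2\iint\langle\varphi^{\otimes n}|T_n\otimes\mathbb 1|\varphi'^{\otimes n}\rangle\;\Theta_n\big(|\varphi\rangle\langle\varphi'|^{\otimes n}\big)\,d\varphi\,d\varphi'.$$

The integrand always lies in the compact convex set

$$B_n=\big\{W+\Delta:\ \|W\|^\circ_{\mathcal K}\le16\cdot2^{-nR''},\ \ \|\Delta\|_\infty\le3b\,2^{-an}+2^{-c_0n}\big\}.$$

For aligned pairs this follows from (S3), (S4) and Lemma S9(a), since the scalar factor has modulus at most one. For the other pairs it follows from Lemmas S8 and S9(a), with $W=0$.

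Hence $T_n=d_n^2(W+\Delta)$ for some $W,\Delta$ obeying these bounds. Let $W_n$ be the Hermitian part of $d_n^2W$. Since $d_n$ is polynomial in $n$ and $R''>R$, all three claims hold for some $c>0$. ∎

## IV. Main result: reversibility

**Lemma S10.** *Let $W,Y$ be Hermitian, with $\operatorname{Tr}Y=1$ and $\|W\|^\circ_{\mathcal K}\|Y\|_{\mathcal K}\le\frac12$. There is a state $\tau$ such that*

$$\Lambda(Z)=\operatorname{Tr}[WZ]\,Y+\operatorname{Tr}[(\mathbb 1-W)Z]\,\tau$$

*is a $\mathcal K$-preserving map. For any test $T$ and state $\Omega$, the channel $\mathcal N(Z)=\operatorname{Tr}[TZ]\,\Omega+\operatorname{Tr}[(\mathbb 1-T)Z]\,\tau$ satisfies*

$$2\nu(\Lambda)\le\|\Lambda-\mathcal N\|_\diamond\le(1+\|Y\|_1)\|W-T\|_\infty+\|Y-\Omega\|_1.$$

*Proof.* Let $M=\|Y\|_{\mathcal K}\ge1$, take an optimal decomposition $Y=\sigma_+-\sigma_-$, and put $\tau=(\sigma_++\sigma_-)/M$. For a state $\sigma\in\mathcal K$, the number $t=\operatorname{Tr}W\sigma$ obeys $|t|\le\frac1{2M}\le\frac{1-t}M$. Hence

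$$\Lambda(\sigma)=\Big(\frac{1-t}M+t\Big)\sigma_++\Big(\frac{1-t}M-t\Big)\sigma_-\in\mathcal K.$$

The bound on $\nu$ is the triangle inequality. For the last bound, write

$$(\Lambda-\mathcal N)(Z)=\operatorname{Tr}[(W-T)Z]\,(Y-\tau)+\operatorname{Tr}[TZ]\,(Y-\Omega),$$

and note that $Z\mapsto\operatorname{Tr}[AZ]B$ has diamond norm $\|A\|_\infty\|B\|_1$. ∎

*Proof of Theorem 1.* Write $k=k_n$ and $m=m_n$.

(a) Choose $R<E_\pm(\rho)$ and $R'>E_\pm(\omega)$ with $xR>yR'$. Take $W,T$ from Theorem S5 for $\rho^{\otimes k}$ at rate $R$, and take $Y$ from Lemma S3 for $\omega^{\otimes m}$ at rate $R'$. Then $\|W\|^\circ_{\mathcal K}\|Y\|_{\mathcal K}\le2^{mR'-kR}\le\frac12$ for large $n$.

Lemma S10 with $\Omega=\omega^{\otimes m}$ gives a $\mathcal K$-preserving map $\Lambda_n$ exponentially close to a channel $\mathcal N_n$. The error

$$\|\Lambda_n(\rho^{\otimes k})-\omega^{\otimes m}\|_1\le\|\Lambda_n-\mathcal N_n\|_\diamond+2\big(1-\operatorname{Tr}T\rho^{\otimes k}\big)$$

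is also exponentially small.

(b) Choose $R>E_\pm(\rho)$ and $R'<E_\pm(\omega)$ with $xR<yR'$. This time take $Y$ from Lemma S3 for $\rho^{\otimes k}$ at rate $R$, and take $W,T$ from Theorem S5 for $\omega^{\otimes m}$ at rate $R'$. By (S1),

$$\begin{aligned}\operatorname{Tr}T\Lambda_n(\rho^{\otimes k})&=\operatorname{Tr}W\Lambda_n(Y)+\operatorname{Tr}(T-W)\Lambda_n(Y)+\operatorname{Tr}T\Lambda_n(\rho^{\otimes k}-Y)\\&\le2^{kR-mR'}+(1+2\nu(\Lambda_n))\big(2\|T-W\|_\infty+\|\rho^{\otimes k}-Y\|_1\big).\end{aligned}$$

This is exponentially small when $\nu(\Lambda_n)\le2^{o(n)}$. The operator $\omega^{\otimes m}-\Lambda_n(\rho^{\otimes k})$ is Hermitian and traceless, so for some $c>0$ and all large $n$,

$$\tfrac12\|\omega^{\otimes m}-\Lambda_n(\rho^{\otimes k})\|_1\ge\operatorname{Tr}T\big(\omega^{\otimes m}-\Lambda_n(\rho^{\otimes k})\big)\ge1-2^{-cn}.$$

Finally, if $\frac1n\log\delta_n\to0$, then the maps in (a) are eventually allowed, and (b) applies to all allowed maps. Taking either state to be $\Phi_2$ and using $E_\pm(\Phi_2)=1$ proves the last assertion. ∎

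## V. How large must the violation of positivity be?

*Proof of Theorem 2(a).* Eq. (1) gives $E_c^\gamma(\omega_3)\le1$ and $E_d^\gamma(\omega_3)\ge\log\frac32$. Theorem 1(b) gives $E_c^\gamma(\omega_3)\ge E_\pm(\omega_3)=1$.

Suppose that $\Lambda_n$ distils $\omega_3$ at rate $R$ with $\nu(\Lambda_n)\le2^{\gamma n}$. The operator $W=\Lambda_n^\dagger(\Phi_2^{\otimes\lceil Rn\rceil})$ satisfies

$$W\ge-2^{\gamma n}\mathbb 1,\qquad\|W\|^\circ_{\mathcal K}\le2^{-nR},\qquad\operatorname{Tr}W\omega_3^{\otimes n}\to1.$$

For $1<u<\min\{2^{-\gamma},\frac32\}$, put $\xi=\omega_3+(u-1)\Phi_3$. The operator $\xi^{\otimes n}-\omega_3^{\otimes n}$ is positive and has trace at most $u^n$. Therefore

$$\operatorname{Tr}W\xi^{\otimes n}\ge\operatorname{Tr}W\omega_3^{\otimes n}-(2^\gamma u)^n\to1.$$

The non-zero entries of $\xi$ are three diagonal entries $u/3$ and six off-diagonal entries $(2u-3)/6$. Their moduli sum to $3-u$. Expanding $\xi^{\otimes n}$ in matrix units and using Lemma S1(a) gives

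$$\operatorname{Tr}W\xi^{\otimes n}\le4(3-u)^n2^{-nR}.$$

Hence $R\le\log(3-u)$. Letting $u$ increase to its upper limit proves the stated bound. In particular, $E_d^\gamma(\omega_3)=\log\frac32$ when $\gamma\le-\log\frac32$.

Now let $\gamma>-\log\frac32$, and choose $\eta\in(0,\frac12)$ with $h(\eta)<\gamma+\log\frac32$. The projector $T=(2\omega_3)^{\otimes n}$ has entries

$$\langle\mathbf i\mathbf i|T|\mathbf j\mathbf j\rangle=(\tfrac23)^n(-\tfrac12)^{d(\mathbf i,\mathbf j)},\qquad\mathbf i,\mathbf j\in\{1,2,3\}^n,$$

where $d$ is the Hamming distance. Obtain $W$ by deleting the entries with $d(\mathbf i,\mathbf j)\le\eta n$. Bounding the norm of the deleted part by its absolute row sums gives

$$\|W-T\|_\infty\le(\tfrac23)^n\sum_{j\le\eta n}\binom nj\le(\tfrac23)^n2^{nh(\eta)}=o(2^{\gamma n}).$$

The matrix $W^\Gamma$ has at most one non-zero entry in each row and column, so $\|W\|^\circ_{\mathcal K}\le\|W^\Gamma\|_\infty\le(\frac23)^n2^{-\eta n}$. Lemma S10 with $Y=\Omega=\Phi_2^{\otimes\lceil Rn\rceil}$ then achieves every rate $R<\log\frac32+\eta$. ∎

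*Proof of Theorem 2(b).* Write $|\psi\rangle=\sum_{i=1}^d\sqrt{p_i}|ii\rangle$ with all $p_i>0$. Its entropy satisfies $H(p)<\log d$, and standard dilution [2] gives $E_c^\gamma(\psi)\le H(p)$.

Let $q_i=(1-t)p_i+t/d$. By concavity $H(q)\ge H(p)+t(\log d-H(p))$, whereas the relative entropy obeys $D(q\|p)=O(t^2)$. Fix $t>0$ so small that

$$D(q\|p)<\gamma,\qquad H(q)-D(q\|p)>H(p).$$

Take types converging to $q$. Let $\chi_n$ be the uniform superposition of $|\mathbf i\mathbf i\rangle$ over the corresponding type class, whose size is $L_n=2^{nH(q)+o(n)}$. Then $w_n=|\langle\chi_n|\psi^{\otimes n}\rangle|^2=2^{-nD(q\|p)+o(n)}$.

The operator $W=|\chi_n\rangle\langle\chi_n|/w_n$ has expectation one on $\psi^{\otimes n}$, and $\|W\|^\circ_{\mathcal K}\le1/(L_nw_n)$. For $R<H(q)-D(q\|p)$ and large $n$, Lemma S10 with $Y=\Phi_2^{\otimes\lceil Rn\rceil}$ gives a $\mathcal K$-preserving map that sends $\psi^{\otimes n}$ exactly to $Y$.

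On any state, its output is $rY+(1-r)\tau$ with $0\le r\le1/w_n$. Thus $\nu(\Lambda)\le1/w_n\le2^{\gamma n}$ for large $n$, and $E_d^\gamma(\psi)>H(p)$. ∎

## VI. Further considerations

### The reach of the tempering method

The tempered robustness of Ref. [6] uses witnesses whose operator norm equals their expectation on the state. If this equality is relaxed by any fixed amount, the regularised bound is exactly the signed cost.

**Proposition S11.** *For every $\varepsilon\in(0,1)$,*

$$E_\pm(\rho)=\lim_{n\to\infty}\frac1n\log\max\big\{\operatorname{Tr}X\rho^{\otimes n}:\ X=X^\dagger,\ \|X\|^\circ_{\mathcal K}\le1,\ \operatorname{Tr}X\rho^{\otimes n}\ge(1-\varepsilon)\|X\|_\infty\big\}.$$

*Proof.* For $R<E_\pm(\rho)$, the operator $2^{nR}W_n$ from Theorem S5 is eventually feasible and has value $2^{nR}(1-o(1))$. For $R>E_\pm(\rho)$, Lemma S3 shows that every feasible $X$ obeys

$$\operatorname{Tr}X\rho^{\otimes n}\le2^{nR}+2^{-cn}\|X\|_\infty\le2^{nR}+\frac{2^{-cn}}{1-\varepsilon}\operatorname{Tr}X\rho^{\otimes n}.$$

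Its value is therefore at most $2^{nR}(1+o(1))$. ∎

The open question whether $E_\pm=E_c$ is thus equivalent to asking whether approximately tempered witnesses always determine the entanglement cost under positive non-entangling maps.
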